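\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemmaC}{Lemma C.1}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TE}{T_{\rm E}}
\newcommand{\tp}{^{\intercal}}

\title{Average Run Length of the Largest-Eigenvalue Shewhart Chart:\\ A Correction with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the average run length (ARL) of the chart that monitors the largest eigenvalue of a sliding-window sample covariance matrix. The main theorem of Xie, Xie and Moustakides gives an asymptotic formula for this ARL at large thresholds. We show that the formula is false as stated, and we prove the correct asymptotic equivalent under the same hypotheses. The proof needs only a counting argument, the joint density of Wishart eigenvalues, and the triangle inequality. A separate argument extends the result to growing windows, where temporal correlation contributes an explicit factor. We also give a short proof of their lower bound on the expected detection delay (EDD).
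\end{abstract}

\section{INTRODUCTION}

A signal shared by several sensors adds a low-rank component to their covariance matrix. One way to detect it online is to compute the largest eigenvalue of the sample covariance matrix of the last $w$ observations, and to raise an alarm when it reaches a threshold $b$. This is the Largest-Eigenvalue Shewhart chart of \cite{XXM}. Choosing $b$ requires knowing the mean time to a false alarm, or \textit{average run length} (ARL). The difficulty is that successive windows overlap.

The main result of \cite{XXM}, their Theorem 4.2, asserts an asymptotic formula for the ARL as $b\to\infty$, with the dimension $k$ and the window length $w$ fixed. Its derivation combines a Tracy--Widom approximation, a bound on local correlations, a Gaussian approximation, a change of measure, a localization theorem, and an exponential approximation of the run length.

\textit{That theorem cannot be proved as printed, because it is false.} It predicts that the logarithm of the ARL grows quadratically in $b$, whereas the growth is linear (Proposition \ref{prop:false}). What we prove is therefore a corrected statement, in two parts. Theorem \ref{thm:fixed} keeps the original hypotheses and the original precision $1+o(1)$. Its proof counts clusters of exceedances, and then observes that a very large eigenvalue drops below the threshold as soon as one observation leaves the window. Theorem \ref{thm:uniform} goes beyond those hypotheses and lets $w$ vary with $b$. Its proof is longer and is not needed for Theorem \ref{thm:fixed}.

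\subsection{Related Work}

A largest-eigenvalue procedure with a drift term is studied by \cite{XS} using $\varepsilon$-nets. The ARL formula examined here originates in \cite{XX} and rests on the method of \cite{SYZ}. We know of no earlier correction of it, and of no rigorous asymptotic equivalent for the ARL of this chart for general $k$ and $w$.

Our treatment of temporal dependence uses classical ideas. \cite{Newell} describes extremes of $m$-dependent sequences through the probability of an exceedance followed by non-exceedances. \cite{Lai} studies the ARL of charts based on weighted moving sums. The expectation identity in Appendix A is a case of Wald's identity for $m$-dependent variables \citep{Janson83}, and waiting times for separated $m$-dependent events are treated in \cite{Janson84}.

For $k=1$ the statistic is a moving sum. Extremes of long moving sums, and the random-walk constants that govern them, are well studied; see \cite{KT}, \cite{PK} and, for variable window lengths, \cite{KW}. Theorem \ref{thm:uniform} is a matrix counterpart of such results. Its proof borrows the use of a time grid from \cite{Pickands}, and a cyclic identity that goes back to \cite{Kac} and \cite{Dwass}.

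The tail of the largest eigenvalue in a single window is also known. We rederive it by factoring a smaller Wishart density out of the joint density, as in \cite{Edelman} and \cite{JLX}.

\subsection{Organization}

Section \ref{sec:setup} describes the model and the chart. Section \ref{sec:theory} disproves the published ARL formula and presents the results, and Section \ref{sec:conclusion} discusses their scope. Appendices A and B contain the whole proof for fixed windows. Appendix C treats growing windows, and Appendix D the detection delay.

\section{PROBLEM SETUP}\label{sec:setup}

The observations $x_1,x_2,\ldots\in\mathbb{R}^k$ are independent. Under $\Pp_\infty$ (no change) their law is $\mathcal N(0,\sigma^2I_k)$. Under $\Pp_0$ (immediate change) it is $\mathcal N(0,\sigma^2(I_k+\rho uu\tp))$, where $\|u\|=1$ and $\rho>0$. The chart stops at
\[
\TE=\inf\Big\{t\ge1:\ \lambda_{\max}\Big(\sum_{i=\max\{1,t-w+1\}}^t x_ix_i\tp\Big)\ge b\Big\}.
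\]
Its ARL is $\E_\infty[\TE]$ and its \textit{expected detection delay} (EDD) is $\E_0[\TE]$.

For the ARL we take $\sigma^2=1$, as the original theorem does, and abbreviate $\Pp_\infty,\E_\infty$ to $\Pp,\E$. We extend the observations to an i.i.d.\ sequence indexed by $\mathbb Z$ and set
\[
\Sigma_t=\sum_{i=t-w+1}^t x_ix_i\tp,\qquad Z_t=\lambda_{\max}(\Sigma_t).
\]
Matrix norms are operator norms, $x^+=\max\{x,0\}$, and $f\sim g$ means $f/g\to1$.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{The Published ARL Formula}

Let $w\ge2$, $c_1=-1.21$, $c_2=1.27$, and
\begin{gather*}
\mu_{w,k}=\big(\sqrt{w-1}+\sqrt k\big)^2,\qquad
\sigma_{w,k}=\big(\sqrt{w-1}+\sqrt k\big)\Big(\frac1{\sqrt{w-1}}+\frac1{\sqrt k}\Big)^{1/3},\\
b'=\frac{b-\mu_{w,k}-c_1\sigma_{w,k}}{c_2\sigma_{w,k}},\qquad
\beta=1+\frac{(1+c_1k^{-1/6}/\sqrt w)(2+c_1k^{-1/6}/\sqrt w)}{c_2^2k^{-1/3}/w}.
\end{gather*}
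Theorem 4.2 of \cite{XXM} asserts that, as $b\to\infty$,
\begin{equation}\label{eq:claim}
\E[\TE]\sim A:=\Big[b'\phi(b')\,\beta\,\nu\big(b'\sqrt{2\beta/w}\big)/w\Big]^{-1}.
\end{equation}
Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and
\begin{equation}\label{eq:nu}
\nu(x)=\frac{2}{x^2}\exp\Big\{-2\sum_{n\ge1}\frac1n\Phi\big(-x\sqrt n/2\big)\Big\}
\end{equation}
is the overshoot function of \cite{Siegmund}. We need only $0<\nu\le1$, which also holds for the approximation to $\nu$ used in \cite{XXM}.

\begin{proposition}[Failure of \eqref{eq:claim}]\label{prop:false}
Fix $k\ge1$. For every fixed $w\ge2$, we have $\E[\TE]/A\to0$ as $b\to\infty$. The ratio also tends to $0$ when $b=2w\to\infty$.
\end{proposition}

\begin{proof}
Looking only at the first coordinate and at disjoint windows gives
\[
\E[\TE]\le w/\Pp(\chi^2_w\ge b).
\]
In both limits $b'\to\infty$, while $\beta/w$ is positive and bounded, so $\log A\ge(1+o(1))b'^2/2$. For fixed $w$ this is of order $b^2$, whereas $\log\E[\TE]\le b/2+O(\log b)$. For $b=2w$ we have $b'^2/2\sim k^{1/3}w/(2c_2^2)>0.3w$, whereas Cram\'er's theorem gives $\log\E[\TE]\le(1-\log2)w/2+o(w)$, and $(1-\log 2)/2<0.16$.
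\end{proof}

\begin{remark}[Source of the discrepancy]
The derivation of \eqref{eq:claim} gives $Z_t$ a Gaussian moment generating function, but $\E[e^{sZ_t}]=\infty$ for $s\ge1/2$. Its correlation bound (Lemma B.1 there) also drops a first-order term. For $k=1$ the correlation at lag $j\le w$ is exactly $1-j/w$, which corresponds to $\beta=1$, while the $\beta$ above is of order $w$.
\end{remark}

\subsection{ARL for a Fixed Window}

Define
\[
p=\Pp(Z_0\ge b),\qquad q=\Pp\Big(Z_0\ge b>\max_{1\le t\le w}Z_t\Big),\qquad r=\Pp\Big(\max_{1\le t\le w}Z_t\ge b\Big).
\]
Thus $q$ is the rate at which clusters of exceedances end. For use in Appendix C we also define its analogue on a grid of integer mesh $m$, so that $q_1=q$:
\[
q_m=\Pp\big(Z_0\ge b,\ Z_{jm}<b\text{ for all }1\le j\le w/m\big).
\]

\begin{lemma}[Counting clusters]\label{lem:count}
For all $k,w\ge1$ and $b>0$,
\[
1-3r\le q\,\E[\TE]\le1+r.
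\]
Moreover, $q_m\E[\TE]\le m(1+r)$ for $1\le m\le w$.
\end{lemma}

For a fixed window it turns out that $q\sim p$. This gives the statement that replaces \eqref{eq:claim}.

\begin{theorem}[ARL for a fixed window]\label{thm:fixed}
For all fixed $k,w\ge1$, as $b\to\infty$,
\begin{equation}\label{eq:fixed}
\E[\TE]\sim\frac{\Gamma(k/2)\,\Gamma(w/2)}{\sqrt\pi}\,\frac{e^{b/2}}{(b/2)^{(k+w-3)/2}}.
\end{equation}
\end{theorem}

\subsection{ARL for a Growing Window}

When $b$ is comparable to $w$, exceedances do form clusters. To describe them, let $\eta_i,\zeta_i$ be standard normal and let $\mathcal E$ be exponential with mean one, all independent. For $c>1$ put
\begin{equation}\label{eq:theta}
\alpha=\frac{c-1}{2c},\qquad S_j=\sum_{i=1}^j(\eta_i^2-c\zeta_i^2),\qquad
\vartheta(c)=\Pp(\mathcal E+\alpha S_j<0\text{ for all }j\ge1).
\end{equation}
The walk $S_j$ records the energy that enters and leaves the window along the leading eigenvector, and $\mathcal E/\alpha$ represents the excess over the threshold.

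\begin{theorem}[ARL uniformly in the window length]\label{thm:uniform}
Fix $k\ge1$. Let $w$ and $b$ vary in any way such that $(b-w)/\sqrt w\to\infty$. Then
\begin{equation}\label{eq:uniform}
\E[\TE]\sim\frac{\Gamma(k/2)\,\Gamma(w/2)}{\sqrt\pi}\,\frac{e^{b/2}}{(b/2)^{(k+w-3)/2}}\cdot\frac{(1-w/b)^{2-k}}{\vartheta(b/w)}.
\end{equation}
Furthermore, $\vartheta(c)\to1$ as $c\to\infty$, and $\vartheta(c)\sim(c-1)^2/2$ as $c\downarrow1$.
\end{theorem}

For fixed $k$ the hypothesis is equivalent to $b'\to\infty$, so the whole large-threshold range of \eqref{eq:claim} is covered.

\begin{remark}[Gaussian range]
Let $b=w+a\sqrt{2w}$ with $a\to\infty$ and $a=o(w^{1/6})$. Stirling's formula turns \eqref{eq:uniform} into
\[
\E[\TE]\sim\frac{\Gamma(k/2)}{\sqrt\pi}\,\frac{w}{a^k\phi(a)}.
\]
For $k=1$ this is \eqref{eq:claim} with $b'$ replaced by $a$ and $\beta$ by $1$.
\end{remark}

\begin{remark}[Computing $\vartheta$]
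If $F_{n,n}$ has the $F$ distribution with $(n,n)$ degrees of freedom, then
\[
\vartheta(c)=\exp\Big\{-2\sum_{n\ge1}\frac1n\Pp(F_{n,n}>c)\Big\}.
\]
So $\vartheta$ is the chi-square analogue of $x^2\nu(x)/2$ in \eqref{eq:nu}. To verify this, note that $\E[e^{\alpha S_n}]=1$, and that weighting by $e^{\alpha S_n}$ turns the law of $S_n$ into that of $-S_n$. Hence $\E[e^{\alpha S_n^+}]=2-2\Pp(F_{n,n}>c)$. For $a_n=\E[\max_{0\le j\le n}e^{\alpha S_j}]$, splitting off the first step gives
\[
a_n-a_{n-1}=\E\Big[\Big(1-\max_{1\le j\le n}e^{\alpha S_j}\Big)^+\Big]\to\vartheta(c).
\]
The identity of \cite{Spitzer} states that $\sum_{n\ge0}a_nz^n=\exp\{\sum_{n\ge1}z^n\E[e^{\alpha S_n^+}]/n\}$ for $0\le z<1$. Multiply it by $(1-z)^2$ and let $z\uparrow1$. The series is not used in the proofs.
\end{remark}

\subsection{Lower Bound on the EDD}

Theorem 4.3 of \cite{XXM} states that, as $b\to\infty$,
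\begin{equation}\label{eq:edd}
\E_0[\TE]\ge2\,\frac{\tilde b+e^{-\tilde b}-1}{\rho-\log(1+\rho)}\,(1+o(1)),\qquad
\tilde b=\frac{\rho b}{2\sigma^2(1+\rho)}-\frac{\log(1+\rho)}2.
\end{equation}
The right side is linear in $b$, so the statement follows from an exponential bound.

\begin{theorem}\label{thm:edd}
For all $k,w\ge1$ and $b>0$,
\[
\E_0[\TE]\ge2^{-1-kw/2}\exp\Big\{\frac{b}{4\sigma^2(1+\rho)}\Big\}.
\]
In particular, \eqref{eq:edd} holds for all fixed $k,w,\sigma^2$ and $\rho$.
\end{theorem}

The bound \eqref{eq:edd} is not uniform in $w$. If $k=1$ and we first let $w\to\infty$, the elementary renewal theorem gives a delay asymptotic to $b/(\sigma^2(1+\rho))$, which is smaller by a constant factor.

\section{CONCLUSION AND DISCUSSIONS}\label{sec:conclusion}

The ARL of the chart is asymptotically the reciprocal of the rate of exceedance clusters. For a fixed window this rate is equivalent to the tail probability of one window. For a growing window that probability is multiplied by $\vartheta(b/w)$. Formula \eqref{eq:claim} is not a valid limit theorem, although this does not contradict the numerical accuracy reported for it at particular parameter values. We have not studied the finite-sample accuracy of our formulas, and \eqref{eq:fixed} should not be used when $b$ is comparable to $w$. Lemma \ref{lem:count} holds in every dimension, but we have evaluated $q$ only for fixed $k$.

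\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:count}}

Let $T=\inf\{t\ge1:Z_t\ge b\}$. It has finite mean, because disjoint windows are independent and $p>0$. Since $T\le\TE\le\inf\{t\ge w:Z_t\ge b\}$, stationarity gives
\[
\E[T]\le\E[\TE]\le\E[T]+w-1.
\]
Let
\[
B_t=\{Z_t\ge b,\ Z_{t-jm}<b\text{ for all }1\le j\le w/m\}.
\]
Reversing time shows that $\Pp(B_t)=q_m$. The event $B_t$ depends only on $x_{t-2w+1},\ldots,x_t$, so it is independent of $\{T>t-2w\}$. Hence the number $N$ of times $1\le t<T+2w$ at which $B_t$ occurs satisfies
\[
\E[N]=\sum_{t\ge1}q_m\Pp(T>t-2w)=q_m\big(\E[T]+2w-1\big).
\]

No $B_t$ occurs for $1\le t<T$. Among $w$ consecutive times at most $m$ of the $B_t$ occur, at most one in each residue class modulo $m$. Therefore
\[
N\le m+m\,\mathbf 1\{Z_t\ge b\text{ for some }T+w\le t<T+2w\}.
\]
The last event involves only observations after the stopping time $T$, so its probability is $r$. Thus $q_m\E[\TE]\le\E[N]\le m(1+r)$.

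Now take $m=1$. If $T>w$ then $B_T$ occurs, so $\E[N]\ge1-r$. The events $B_1,\ldots,B_w$ are disjoint, so $wq\le r$. Thus $q\E[\TE]\ge\E[N]-2wq\ge1-3r$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:fixed}}

Write $\Pp^*=\Pp(\,\cdot\mid Z_0\ge b)$. Since $r\le wp\to0$, Lemma \ref{lem:count} gives $\E[\TE]\sim1/q$. We compute $p$ and then show that $q/p\to1$.

\medskip
\noindent\textit{Step 1. One window.}
Let $s=\min\{k,w\}$ and $n=\max\{k,w\}$. The nonzero eigenvalues $\lambda_1>\cdots>\lambda_s$ of $\Sigma_0$ have the density \citep[Corollary 3.2.19]{Muirhead}
\[
\frac{\pi^{s/2}\,2^{-sn/2}}{\prod_{i=1}^s\Gamma(\frac i2)\Gamma(\frac{n-s+i}2)}\ \prod_{i=1}^s\lambda_i^{(n-s-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j).
\]
Let $Q$ be the same law with $(s,n)$ replaced by $(s-1,n-1)$; it is trivial if $s=1$. Separating the factors that contain $\lambda_1$, we can write the joint law as
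\begin{equation}\tag{B.1}\label{eq:factor}
C\lambda_1^{(n-s-1)/2}e^{-\lambda_1/2}\prod_{i=2}^s(\lambda_1-\lambda_i)^+\,d\lambda_1\,dQ(\lambda_2,\ldots,\lambda_s),
\qquad C=\frac{\sqrt\pi\,2^{-(k+w-1)/2}}{\Gamma(\frac k2)\Gamma(\frac w2)}.
\end{equation}
Put $\gamma=(k+w-3)/2$ and $\lambda_1=b+y$ with $y\ge0$, and divide by $Cb^\gamma e^{-b/2}$. The resulting density with respect to $dy\,dQ$ tends to $e^{-y/2}$, and for $b\ge1$ it is at most $(1+y)^{|\gamma|}e^{-y/2}$. By dominated convergence,
\[
p\sim2Cb^\gamma e^{-b/2},
\]
which is the reciprocal of the right side of \eqref{eq:fixed}. The same convergence shows that $\lambda_1-b$ and $\lambda_2$ are bounded in probability under $\Pp^*$. (We set $\lambda_2=0$ if $s=1$.)

\medskip
\noindent\textit{Step 2. Exceedances are isolated.}
Let $X$ be the $w\times k$ matrix with rows $x_{1-w}\tp,\ldots,x_0\tp$. Its singular value decomposition gives
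\[
X=\sqrt{\lambda_1}\,v\hat u\tp+X',\qquad\|v\|=\|\hat u\|=1,\qquad\|X'\|=\sqrt{\lambda_2},
\]
where we choose the leading eigenvector $\hat u$ as a function of $\Sigma_0=X\tp X$. Multiplying $X$ on the left by an orthogonal matrix preserves both its law and $\Sigma_0$. Hence $v$ is uniform on the unit sphere and independent of $\Sigma_0$, and this remains true under $\Pp^*$.

For $1\le j\le w$, the data matrix of the window at time $j$ is obtained from $X$ by deleting the first $j$ rows and appending $x_1\tp,\ldots,x_j\tp$. Its norm is $\sqrt{Z_j}$, so the triangle inequality gives
\[
\max_{1\le j\le w}\sqrt{Z_j}\le\sqrt{\lambda_1(1-v_1^2)}+\sqrt{\lambda_2}+\sum_{i=1}^w\|x_i\|.
\]
The conditioning does not affect $x_1,\ldots,x_w$. By Step 1, the right side divided by $\sqrt b$ therefore converges in law under $\Pp^*$ to $(1-v_1^2)^{1/2}$, which is almost surely less than one. Hence $q/p=\Pp^*(\max_{1\le j\le w}Z_j<b)\to1$. \qed

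\section*{Appendix C: Proof of Theorem \ref{thm:uniform}}

We need one classical identity, whose proof we include.

\begin{lemmaC}
If $R_1,\ldots,R_n$ are the partial sums of $n$ exchangeable random variables, then
\[
\E\Big[\Big(\min_{1\le j\le n}R_j\Big)^+\Big]=\frac1n\E[R_n^+].
\]
\end{lemmaC}

\begin{proof}
Extend the increments periodically and put $R_0=0$. The variables $(\min_{1\le j\le n}R_{i+j}-R_i)^+$, $0\le i<n$, all have the same law, so it suffices to show that their sum is $R_n^+$. If $R_n\le0$, they all vanish. If $R_n>0$, the $i$th one equals $h_{i+1}-h_i$, where $h_i=\min_{j\ge i}R_j$, and the sum is $h_n-h_0=R_n$.
\end{proof}

\noindent\textit{Step 1. The random walk.}
Put $\mu=c-1$. Define $\vartheta_m(c)$ as in \eqref{eq:theta}, with $S_{jm}$ in place of $S_j$. Then
\[
\vartheta_m(c)=\E[1-e^{-H}],\qquad H=\Big(\inf_{j\ge1}(-\alpha S_{jm})\Big)^+\le\alpha|S_m|.
\]
Letting $n\to\infty$ in Lemma C.1 and using the law of large numbers gives $\E[H]=m\alpha\mu$. In particular $\vartheta(c)>0$. The event $\{\mathcal E/\alpha+S_j<0\text{ for all }j\}$ increases with $c$, and by the strong law it almost surely holds for large $c$. So $\vartheta(c)$ increases to one.

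If $m\mu^2\le1$, then $\mu/4\le\alpha\le\mu/2$ and $\E[|S_m|^3]=O(m^{3/2})$. Therefore
\[
\E[H^2]\le\big(\E[H]\,\E[H^3]\big)^{1/2}\le K(m\mu^2)^{1/4}\,\E[H]
\]
for an absolute constant $K$. Since $H-H^2\le1-e^{-H}\le H$, we obtain
\begin{equation}\tag{C.1}\label{eq:small}
1-K(m\mu^2)^{1/4}\le\frac{\vartheta_m(c)}{m\alpha\mu}\le1.
\end{equation}
Taking $m=1$ shows that $\vartheta(c)\sim\alpha\mu\sim\mu^2/2$ as $c\downarrow1$.

\medskip
\noindent\textit{Step 2. One window.}
From now on $c=b/w$ and $\Delta=b-w=\mu w$. It suffices to prove \eqref{eq:uniform} along subsequences on which $c$ has a limit $c_*\in[1,\infty]$ and $w$ is either constant or tends to infinity. Constant $w$ is covered by Theorem \ref{thm:fixed} and Step 1, so assume $w\to\infty$. The hypothesis $\Delta/\sqrt w\to\infty$ then gives
\begin{equation}\tag{C.2}\label{eq:scales}
\alpha\Delta=\frac{\Delta^2}{2(w+\Delta)}\to\infty,\qquad
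\frac{c}{\mu\sqrt w}=\frac{\sqrt w}\Delta+\frac1{\sqrt w}\to0.
\end{equation}

The matrices $x_ix_i\tp-I_k$ are centered, with mean squared Frobenius norm $k(k+1)$. For $1\le t\le w$, the matrix $\Sigma_t-wI_k$ is a difference of two partial sums of the same $2w$ such matrices. Kolmogorov's inequality gives $r\le8k(k+1)w/\Delta^2\to0$.

In \eqref{eq:factor}, put $\lambda_1=b+y/\alpha$ and divide by
\[
p_*=Cb^{(w-k-1)/2}e^{-b/2}\Delta^{k-1}/\alpha=2Cb^\gamma e^{-b/2}(1-w/b)^{k-2}.
\]
The resulting density with respect to $dy\,dQ$, for $y\ge0$, is
\[
g=\Big[\Big(1+\frac{2y}\Delta\Big)^{(w-k-1)/2}e^{-y-wy/\Delta}\Big]\prod_{i=2}^k\Big(1+\frac y{\alpha\Delta}+\frac{w-\lambda_i}\Delta\Big)^+.
\]
The bracket is at most $e^{-y}$ and tends to $e^{-y}$. Under $Q$, the $\lambda_i$ are the eigenvalues of a sum of $w-1$ i.i.d.\ matrices with mean $I_{k-1}$ and finite moments. So $\varepsilon=\sum_{i\ge2}|\lambda_i-w|/\Delta$ has $L^k(Q)$ norm $O(\sqrt w/\Delta)\to0$. Also
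\[
g\le e^{-y}\Big(1+\frac y{\alpha\Delta}\Big)^{k-1}(1+\varepsilon)^{k-1}.
\]
Integrating first over $Q$ and then applying dominated convergence in $y$, we get $\iint|g-e^{-y}|\,dQ\,dy\to0$.

It follows that $p\sim p_*$, so it remains to prove $\E[\TE]\sim1/(p\,\vartheta(c))$. It also follows that, under $\Pp^*$, the law of $Y=\alpha(\lambda_1-b)$ tends to that of $\mathcal E$ in total variation, and that
\begin{equation}\tag{C.3}\label{eq:gap}
\lambda_1=b+o_P(\Delta),\qquad\lambda_i=w+o_P(\Delta)\quad(2\le i\le k).
\end{equation}
Here and below, $o_P$ and $O_P$ refer to $\Pp^*$. Finally, $g\le(1+\varepsilon)^{k-1}$ once $\alpha\Delta\ge k-1$, so the density of $Y$ is at most $1+o(1)$, uniformly in $y$.

\medskip
\noindent\textit{Step 3. Comparison with the walk.}
If $c_*>1$, take $m=1$. If $c_*=1$, take $m=\lfloor\delta/\mu^2\rfloor$ for a fixed $\delta\in(0,1)$. In both cases $\kappa=\mu\sqrt m/c$ has a finite positive limit, and \eqref{eq:scales} gives $m=o(w)$ and $c\sqrt m=o(\Delta)$. We claim that
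\begin{equation}\tag{C.4}\label{eq:grid}
q_m/p=\vartheta_m(c)+o(1).
\end{equation}

Use an eigenbasis of $\Sigma_0$ as coordinates, so that $\Sigma_0=\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)$. The future observations remain standard normal and independent of the past. By the invariance used in Appendix B, $X\Lambda^{-1/2}$ is a uniformly distributed orthonormal frame, independent of $\Lambda$. Such a frame can be generated by normalizing a Gaussian matrix. We may therefore take
\[
x_{i-w}=L\xi_i\quad(1\le i\le w),\qquad L=\Lambda^{1/2}G^{-1/2},\qquad G=\sum_{i=1}^w\xi_i\xi_i\tp,
\]
where $\xi_1,\xi_2,\ldots$ are i.i.d.\ $\mathcal N(0,I_k)$, independent of $\Lambda$ and of $x_1,x_2,\ldots$. Since $G/w=I_k+O_P(w^{-1/2})$, relations \eqref{eq:scales} and \eqref{eq:gap} give
\[
LL\tp=\Lambda/w+o_P(\mu),\qquad\|L\|^2=c(1+o_P(1)),\qquad L\tp e_1=\sqrt c\,(e_1+o_P(1)),
\]
where $e_1$ is the first basis vector. Put $D_j=\sum_{i=1}^j(x_ix_i\tp-I_k)$ and $D_j'=\sum_{i=1}^j(\xi_i\xi_i\tp-I_k)$. For $1\le j\le w$,
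\begin{equation}\tag{C.5}\label{eq:path}
\Sigma_j=(1-j/w)\Lambda+jI_k+j\,o_P(\mu)+D_j-LD_j'L\tp,
\end{equation}
and the matrix $o_P(\mu)$ does not depend on $j$. Take $\eta_i$ and $\zeta_i$ to be the first coordinates of $x_i$ and $\xi_i$. Then $S_j=-j\mu+(D_j-cD_j')_{11}$, and this walk is independent of $Y$.

Consider first the lags $j\ge Jm$, where $J$ is a fixed integer. By \eqref{eq:path},
\[
Z_j-b\le Y/\alpha-j\mu(1+o_P(1))+\|D_j\|+\|L\|^2\|D_j'\|.
\]
The first term satisfies $Y/(\alpha j\mu)\le2Y/(J\kappa^2)$. Doob's inequality for the reverse martingale $D_j/j$ gives
\[
\Pp^*\Big(\sup_{j\ge Jm}\frac{\|D_j\|}j\ge\frac\mu{6c}\Big)\le\frac{36k(k+1)}{J\kappa^2},
\]
and the same holds for $D_j'$. Outside these two events, and when $\|L\|^2\le2c$, the last two terms total at most $j\mu/2$. So, with probability $1-O(1/J)-o(1)$, we have $Z_j<b$ for all $Jm\le j\le w$. The same bounds give $Y/\alpha+S_j<0$ for all $j\ge Jm$.

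Consider next a lag $jm$ with $1\le j<J$. By \eqref{eq:path}, $\Psi=\Sigma_{jm}-\Lambda$ is $O_P(c\sqrt m)=o_P(\Delta)$. If $k\ge2$ and $\lambda_1-\lambda_2>2\|\Psi\|$, then
\[
0\le Z_{jm}-(\Sigma_{jm})_{11}\le\max_{z\ge0}\big\{2\|\Psi\|z-(\lambda_1-\lambda_2-2\|\Psi\|)z^2\big\}
=\frac{\|\Psi\|^2}{\lambda_1-\lambda_2-2\|\Psi\|}.
\]
To see this, evaluate the quadratic form at a unit vector whose component orthogonal to $e_1$ has length $z$. By \eqref{eq:gap} the difference is $o_P(c\sqrt m)$, and for $k=1$ it is zero. The $(1,1)$ entry of \eqref{eq:path} now gives
\[
Z_{jm}-b=Y/\alpha+S_{jm}+o_P(c\sqrt m).
\]
The variable $S_{jm}/(c\sqrt m)$ is independent of $Y$ and has a limit law without atoms. This is immediate if $c_*>1$, and follows from the central limit theorem if $c_*=1$. Hence $Z_{jm}-b$ and $Y/\alpha+S_{jm}$ have the same sign with probability tending to one. Replacing $Y$ by $\mathcal E$ and then letting $J\to\infty$ proves \eqref{eq:grid}.

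If $c_*>1$, then $\vartheta(c)$ is bounded away from zero by Step 1. So $q\sim p\,\vartheta(c)$, and Lemma \ref{lem:count} proves the theorem in this case.

\medskip
\noindent\textit{Step 4. The case $c_*=1$.}
By Step 1 we must show that $p\alpha\mu\,\E[\TE]\to1$. Since $m\alpha\mu\to\delta/2>0$, the last assertion of Lemma \ref{lem:count}, together with \eqref{eq:grid} and \eqref{eq:small}, gives
\[
\limsup\,p\alpha\mu\,\E[\TE]\le(1-K\delta^{1/4})^{-1}
\]
for small $\delta$. Letting $\delta\downarrow0$ proves the upper bound.

For the lower bound it suffices, by Lemma \ref{lem:count}, to show that $q/p\le(1+o(1))\alpha\mu$. Take $n=\lceil\sqrt w/\mu\rceil$, so that $n/w\to0$ and $n\mu^2\to\infty$. With $v$ as in Appendix B, put
\[
V_j=\sum_{i=1}^jv_i^2,\qquad R_j=\sum_{i=1}^j(bv_i^2-\eta_i^2).
\]
These variables are independent of $Y$. For $j\le n$,
\[
Z_j-b\ge(\Sigma_j)_{11}-b=(\lambda_1-b)(1-V_j)-R_j\ge(1-V_n)Y/\alpha-R_j.
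\]
So $Z_1,\ldots,Z_n<b$ forces $0\le Y<\alpha\min_{1\le j\le n}R_j/(1-V_n)$. The increments of $R_j/(1-V_n)$, $1\le j\le n$, are exchangeable. The bound on the density of $Y$ and Lemma C.1 give
\[
\frac qp\le(1+o(1))\frac\alpha n\,\E\Big[\frac{R_n^+}{1-V_n}\Big]
\le(1+o(1))\frac\alpha n\Big(\E[R_n^2]\;\E[(1-V_n)^{-2}]\Big)^{1/2}.
\]
Since $V_n$ has the $\operatorname{Beta}(n/2,(w-n)/2)$ law,
\[
\E[R_n^2]\le n^2\mu^2+2n(c^2+1)\sim n^2\mu^2,\qquad
\E[(1-V_n)^{-2}]=\frac{(w-2)(w-4)}{(w-n-2)(w-n-4)}\to1.
\]
Hence $q/p\le(1+o(1))\alpha\mu$. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:edd}}

The largest eigenvalue is at most the trace. Under $\Pp_0$, the trace for any full or partial window is stochastically at most $\sigma^2(1+\rho)\chi^2_{kw}$. Since $\E[e^{\chi^2_{kw}/4}]=2^{kw/2}$, Markov's inequality bounds the probability of an alarm at any given time by $p_0=2^{kw/2}\exp\{-b/(4\sigma^2(1+\rho))\}$. By the union bound,
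\[
\E_0[\TE]=\sum_{n\ge0}\Pp_0(\TE>n)\ge\sum_{n\ge0}(1-np_0)^+\ge\int_0^{1/p_0}(1-tp_0)\,dt=\frac1{2p_0},
\]
which is the stated bound. \qed

\end{document}
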